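# Scaling laws without scaling ladders: sharp forecast guarantees for LLM skills with learned links

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-skill scaling laws such as Sloth forecast the benchmark scores of an untrained large language model (LLM) from one small member of its family. Their premise is that correlated benchmarks can stand in for ladders of trained models. We determine when this premise holds for arbitrary unknown monotone links, and how accurate the forecast is. Suppose a leaderboard contains a fixed handful of LLMs of known size and $n$ one-off LLMs of which only the scores are known. If a benchmark's loading is not a linear combination of the other loadings, the one-off LLMs do not help. Otherwise, the largest forecast error among all models that reproduce the leaderboard is

$$\frac1n\exp\Big((1+o(1))\sqrt{2\log\rho\,\log n}\Big),$$

where $\rho>1$ is a spectral radius determined by the loadings. The exponent of $n$ does not depend on the number of skills, and the forecasted LLM may lie far outside the observed skill region. We prove matching bounds for noisy scores, identify all parameters up to an affine change of skills, and obtain error $n^{-1+o(1)}$ by linear programming.

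## 1 Introduction

A family-specific scaling law requires a ladder of LLMs trained at several sizes. Sloth (Maia Polo et al., 2025) avoids this cost by letting a few latent skills drive all benchmarks, with compute slopes shared across families. Its best-performing version learns a monotone link from skill to score for each benchmark. Its authors name two gaps for that version: the parameters are not known to be identifiable, and nothing guarantees extrapolation to an LLM unlike those in the training set.

In this work, we close both gaps when the skills of leaderboard entries have a density. An extrapolation guarantee has to control each link at every point, because a hypothetical LLM is not a random draw from the leaderboard. We therefore study the largest error over all models that fit the data. In summary, our main contributions are

- Determining this error at every small noise level, including the constant in the exponent (Theorem 3.2). A benchmark can be forecast from a fixed number of ladder LLMs exactly when it is linearly redundant.
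- Showing that $2^d$ linear programs suffice for near-optimal forecasts with $d$ skills, although the usual fit is nonconvex (Corollary 3.3).
- Recovering the number of skills, the skills, the loadings, the slopes and the links, without any regularity assumption on the fitted links beyond monotonicity (Theorem 3.4).

### 1.1 Related work

**Scaling laws for benchmarks:** Owen (2024) and Ruan et al. (2024) relate scores to compute through sigmoidal curves. Cai et al. (2025) prove consistency and asymptotic normality for a Sloth-type model with a known logistic link and Gaussian family effects. Mlodozeniec and Frei (2026) show that nearly equivalent scaling-law fits can extrapolate very differently. We compute the size of this ambiguity for learned links.

**Latent structure from ordinal data:** With unknown links, the scores carry only rankings. That rankings can determine interval scales goes back to conjoint measurement (Luce and Tukey, 1964) and nonmetric factor analysis (Kruskal and Shepard, 1974). Arias-Castro (2017) and Ellenberg and Jain (2019) give rates for a different ordinal problem, based on distance comparisons. Panel models with unknown transformations are studied by Abrevaya (1999) and Freyberger (2018). They allow nonvanishing noise and use a growing number of units observed repeatedly.

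**Proof techniques:** Our upper bound combines self-correction from linearity testing (Blum et al., 1993), the doubling argument of Hyers (1941), and small-set expansion as used for codes (Sipser and Spielman, 1996). Our lower bound is related to the tree vectors of Guruswami et al. (2021). In our construction the branching number shrinks with the amplitude, and the construction must continue after the branches begin to collide.

## 2 Forecasting from leaderboard data

### 2.1 Problem statement

An LLM has a family $f$ and features $x\in\mathbb R^p$. Sloth uses $x=(\log s,\log t,\log s\log t)$ for size $s$ and training tokens $t$. A *model with $d$ skills* assigns to it a skill vector and, on each benchmark $j\in\{1,\dots,J\}$, an *index* and a score:

$$\theta=\alpha_f+Bx\in\mathbb R^d,\qquad z_j=\lambda_j^\top\theta,\qquad \mu_j=\sigma_j(z_j).$$

The links $\sigma_j:\mathbb R\to[0,1]$ are nondecreasing, and they absorb Sloth's biases and chance levels. The matrix $\Lambda$ has rows $\lambda_j^\top$.

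**Assumption 2.1 (True model).** The matrix $\Lambda$ has rank $d\ge2$. Its rows have unit length and no two are parallel. Each link is $C^1$ with $0<\sigma_j'\le K$.

**Assumption 2.2 (Leaderboard).** There is a connected open set $\Omega\subset\mathbb R^d$, and the leaderboard has two parts.

1. A fixed finite set of *reference* LLMs has skills in $\Omega$. Their within-family differences $x-x'$ span $\mathbb R^p$.
2. Each of $n$ *one-off* LLMs is the only member of its family. Their skills are i.i.d., with a density bounded below on compact subsets of $\Omega$. Each index, and each pair of indices, has a density bounded by $p_*$.

Nondegenerate Gaussian skills satisfy this with $\Omega=\mathbb R^d$. The features of one-off LLMs are never used. We write $z_{ij}$ for the true index of leaderboard LLM $i$ on benchmark $j$.

A model is **$\tau$-compatible** if it has at most $d$ skills and all its leaderboard scores are within $\tau$ of the true ones. Its loadings and nondecreasing links are otherwise arbitrary.

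Fix a benchmark $j$ and a *target* $(f^*,x^*)$, where $f^*$ is a reference family, possibly with one member. Assume that the target's index $z^*$ lies in $\lambda_j^\top\Omega$ and differs from the $j$-th index of every reference LLM. Its skill vector need not lie in $\Omega$. Our object is

$$\Delta_j(n,\tau)=\sup_{\tau\text{-compatible models}}\big|\tilde\mu_j(f^*,x^*)-\mu_j(f^*,x^*)\big|.$$

If the observed scores have errors of at most $\tau/2$, every model that fits them within $\tau/2$ has forecast error at most $\Delta_j$. Conversely, the truth and any compatible model could both have produced the table midway between their scores. No forecasting rule can tell the two apart from that table.

### 2.2 Previous approaches to unknown links

Maia Polo et al. (2025) prove identification only for a fixed link and fixed chance levels. The closest result for unknown links is due to Lyu and Fu (2022), in the language of post-nonlinear mixtures. They remove twice-differentiable distortions for generic loadings with $d<J\le d(d+1)/2$. For a class of neural networks, they bound the mean squared second derivative of the remaining distortion by an approximation error plus $O(n^{-1/4})$. We know of no earlier sharp uniform rate in this setting.

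There is a simple limit for comparison. With $N$ LLMs, any fixed interval of indices contains a gap of length $\Omega(1/N)$, inside which the link can be changed freely. Thus no design of $N$ LLMs, ladders included, gives uniform forecast error $o(1/N)$.

## 3 Sharp guarantees for learned links

### 3.1 Benchmark redundancy

**Definition 3.1.** Benchmark $j$ is *redundant* if $\lambda_j$ lies in the span of the other loadings. Its *redundancy index* is

$$\rho_j=\inf\big\{\operatorname{spr}(|\Gamma|):\ j\in S,\ \Gamma\in\mathbb R^{S\times S},\ \operatorname{diag}\Gamma=0,\ \Gamma\Lambda_S=\Lambda_S\big\}.$$

Here $S$ ranges over sets of benchmarks, $\Lambda_S$ holds their loadings, $|\Gamma|$ is the entrywise absolute value, and $\operatorname{spr}$ is the spectral radius.

The index measures how much errors are amplified when each benchmark in $S$ is reconstructed from the others. For redundant $j$ we have $1<\rho_j<\infty$ (Lemma A.1). For $d+1$ benchmarks in general position, $\rho_j=d$. For $J\ge3$ equally spaced lines in the plane, $\rho_j=1/\cos(\pi/J)$.

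### 3.2 Forecast error

Define

$$r_{n,\tau}(\rho)=\frac1n\exp\sqrt{\log^2(1+n\tau)+2\log\rho\,\log n}.$$

Throughout, $\tau=\tau_n$ is a deterministic sequence in $[0,\tau_0]$ for a small constant $\tau_0>0$. Constants do not depend on $n$, $\tau$ or the compatible model. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $j$ is redundant and $1<\rho_-<\rho_j<\rho_+$, there are $c,C,\tau_0>0$ such that w.h.p.*

$$c\,r_{n,\tau}(\rho_-)\le\Delta_j(n,\tau)\le C\,r_{n,\tau}(\rho_+).$$

*(b) The upper bound is uniform. Fix a compact interval $H\subset\lambda_j^\top\Omega$. W.h.p., for every leaderboard LLM $(f,x_0)$ and every $x^*$ such that $(f,x_0)$ and $(f,x^*)$ have $j$-th indices in $H$, all compatible models forecast $\mu_j(f,x^*)$ within $C(1+\|x^*-x_0\|)\,r_{n,\tau}(\rho_+)$.*

*(c) If $j$ is not redundant, then $\Delta_j(n,0)\ge c>0$ for every $n$.*

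In particular, for redundant $j$,

$$\Delta_j(n,0)=\frac1n\exp\Big((1+o_P(1))\sqrt{2\log\rho_j\,\log n}\Big),$$

and $\Delta_j(n,\tau)\asymp\tau$ whenever $\tau\ge n^{-1+\nu}$ for a fixed $\nu>0$.

The intuition for the rate is as follows. By monotonicity, a link error of size $T/n$ at one point affects about $T$ LLMs. Each of them can hide the error only by passing on about $T/(\rho_j n)$ to other benchmarks. The cascade involves about

$$\prod_{0\le m<\log T/\log\rho_j}T\rho_j^{-m}\approx\exp\frac{\log^2T}{2\log\rho_j}$$

LLMs, and it is possible as long as this number is below $n$. Appendices B and C give the proofs.

### 3.3 Model fitting

Call a minimal linearly dependent set of loadings a *circuit*. Let $Q$ be a circuit containing $j$. For generic loadings, any $d+1$ benchmarks including $j$ will do. Let the observed scores $Y_{ik}\in[0,1]$ have errors of at most $\tau/2$.

For each sign vector $\varsigma\in\{\pm1\}^Q$, up to overall sign, look for $u_{ik}=a_{f(i),k}+\beta_k^\top x_i$, $k\in Q$, satisfying

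$$\sum_{k\in Q}\varsigma_ka_{fk}=0\ \text{ for all }f,\qquad \sum_{k\in Q}\varsigma_k\beta_k=0,\qquad u_{ik}\ge u_{i'k}+1\ \text{ whenever }Y_{ik}>Y_{i'k}+\tau.$$

For one-off LLMs we take $x_i=0$. Given a solution, set $\tilde\sigma_k(u)=\max\{Y_{ik}:u_{ik}\le u\}$, with $\max\emptyset=0$. The forecast is $\tilde\sigma_j(a_{f^*,j}+\beta_j^\top x^*)$.

**Corollary 3.3.** *At least one of these $2^{|Q|-1}\le2^d$ linear programs is feasible. For every $\rho_+>|Q|-1$, w.h.p. every solution of every program has forecast error at most $C\,r_{n,\tau}(\rho_+)$.*

### 3.4 Interpretability after model fitting

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, with every benchmark redundant. Fix $\rho_+>\max_j\rho_j$ and a compact set $\mathcal K\subset\Omega$. W.h.p., every $\tau$-compatible model has exactly $d$ skills. It also admits an invertible matrix $A$, vectors $a_0$ and $b$, and a positive diagonal matrix $D$ such that each of*

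$$\max_{i:\theta_i\in\mathcal K}\|A\tilde\theta_i+a_0-\theta_i\|,\qquad \|A\tilde B-B\|,\qquad \|D^{-1}\tilde\Lambda A^{-1}-\Lambda\|,$$

$$\max_j\sup_{z\in\lambda_j^\top\mathcal K}|\tilde\sigma_j(D_{jj}z+b_j)-\sigma_j(z)|$$

*is at most $C\,r_{n,\tau}(\rho_+)$.*

## 4 The guarantees in practice

**Replacing ladders.** With Sloth's three features, five reference LLMs suffice: four from one family with affinely independent features, and one from the target family. Adding $n$ one-off LLMs gives error $n^{-1+o(1)}$ on exact scores, which nearly matches the limit for any design of that size. A law fitted separately to each benchmark has no redundant benchmark. By the proof of Theorem 3.2(c), it needs $\Omega(1/\eta)$ reference LLMs to reach uniform error $\eta$.

**Finite test sets.** If each score averages $N$ independent items, Hoeffding's inequality allows $\tau=O(\sqrt{\log n/N})$. Once $n\ge N^{1/2+\nu}$, the forecast error is of the same order as this score error.

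**Choosing the number of skills.** Under Theorem 3.4, the smallest dimension that fits is the true one. A single extra skill destroys the worst-case guarantee, since it can be assigned to benchmark $j$ alone and the construction for Theorem 3.2(c) then applies.

**Compute-optimal scaling.** Appendix B.3 recovers the slope $B^\top\lambda_j$ up to a positive factor. Maximizing the fitted index over any bounded set of training configurations therefore loses at most $O(r_{n,\tau}(\rho_+))$ in true score.

## 5 Conclusion

Redundancy among benchmarks lets one-off leaderboard entries do the work of scaling ladders, even when every link is unknown. One spectral radius determines the remaining cost.

**Limitations.** The results are asymptotic in $n$, with $d$ and $J$ fixed, and we report no experiments. Noise is bounded but otherwise arbitrary, so we do not study gains from averaging it. The lower bound treats family effects as free parameters and allows Lipschitz links. An estimator that exploits smoother links or a random-effects prior may do better. Finally, the target's index must lie within the range covered on that benchmark, since a free link is undetermined beyond it.

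## A Properties of the redundancy index

Let $\kappa=\max_{k\ne l}|\lambda_k^\top\lambda_l|<1$.

**Lemma A.1.** *Let $j$ be redundant.*

1. *We have $1/\kappa\le\rho_j<\infty$.*
2. *If $\rho>\rho_j$, there are $S,\Gamma$ as in Definition 3.1 and $w\in[1,\infty)^S$ with $|\Gamma|w\le\rho w$.*
3. *If $0<\rho<\rho_j$, there is $w\in[0,1]^J$ with $w_j>0$ and the following property. For each $k$ with $w_k>0$, some $v_k\in\mathbb R^d$ satisfies*
$$\lambda_k^\top v_k=1,\qquad|\lambda_l^\top v_k|\le\frac{w_l}{\rho w_k}\quad(l\ne k).$$

*Proof.* A circuit containing $j$ is an admissible $S$, so $\rho_j<\infty$. For any admissible $\Gamma$, we have $1=\sum_l\Gamma_{kl}\lambda_l^\top\lambda_k\le\kappa\sum_l|\Gamma_{kl}|$. All row sums of $|\Gamma|$ are thus at least $1/\kappa$, which proves part 1. For part 2, choose $\Gamma$ with $\operatorname{spr}(|\Gamma|)<\rho$ and take $w=\sum_{m\ge0}(|\Gamma|/\rho)^m\mathbf 1$.

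For part 3, linear programming duality gives, for $w\ge0$,

$$F_k(w):=\min\Big\{\sum_{l\ne k}|c_l|w_l:\lambda_k=\sum_{l\ne k}c_l\lambda_l\Big\}=\sup\big\{\lambda_k^\top v:|\lambda_l^\top v|\le w_l\text{ for }l\ne k\big\}.$$

The function $F_k$ is either identically $+\infty$ or a minimum over finitely many basic representations $c$.

Put $w^0=\mathbf 1$ and $w_k^{m+1}=\min\{1,F_k(w^m)/\rho\}$. These vectors are positive and decrease to a limit $w$ with $F(w)\ge\rho w$. The dual formula then supplies the vectors $v_k$.

Suppose that $S=\{k:w_k=0\}$ contains $j$. For $k\in S$ we have $F_k(w^m)\to0$, so for large $m$ a minimizing basic representation uses only benchmarks in $S$. These representations form an admissible $\Gamma$ with $|\Gamma|w_S^m=\rho w_S^{m+1}\le\rho w_S^m$. Hence $\rho_j\le\rho$, a contradiction. ∎

If the benchmarks form one circuit with relation $\sum c_l\lambda_l=0$, then $\Gamma_{kl}=-c_l/c_k$ for $l\neq k$ is forced. The matrix $|\Gamma|$ is similar to $\mathbf 1\mathbf 1^\top-I$, so $\rho_j=J-1$. For equally spaced lines, expressing each loading through its two neighbours attains $1/\kappa$.

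## B Upper bounds and identifiability

Let $j$ be redundant and write $r=r_{n,\tau}(\rho_+)$. Let $u_{ik}=\tilde\lambda_k^\top\tilde\theta_i$ denote the indices of a compatible model. Put

$$\ell=\log(1+n\tau),\qquad\phi_\rho(y)=\sqrt{y^2+2\log\rho\log n}-y,$$

so that $r_{n,\tau}(\rho)=(\tau+1/n)e^{\phi_\rho(\ell)}$. Since $r\le r_{n,\tau_0}(\rho_+)\to\rho_+\tau_0$, we may assume that $r$ is as small as we like. Also, $r\ge\max\{\tau,\log^2n/n\}$ for large $n$.

### B.1 A stability lemma

Write $\nabla_sg(z)=g(z+s)-g(z)$.

**Lemma B.1.** *Let $g$ be bounded and measurable on $[-20,20]$, and let $\epsilon<1/6$. Suppose that for each $s,s'\in[-8,8]$ we have $|\nabla_s\nabla_{s'}g|\le\eta$ on $[-4,4]$ outside a set of measure $\epsilon$. Then some affine function is within $10\eta$ of $g$ on $[-3,3]$ outside a set of measure $14\epsilon$.*

*Proof.* Fix $s\in[0,7]$. The pairs $(z,z')\in[-4,4]^2$ with $|\nabla_sg(z)-\nabla_sg(z')|>\eta$ have area at most $16\epsilon$. So some value $\varphi(s)$ of $\nabla_sg$ is within $\eta$ of $\nabla_sg$ on $[-4,4]$, outside measure $2\epsilon$.

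Let $s,s'\ge0$ with $s+s'\le7$. Evaluate $\nabla_{s+s'}g(z)=\nabla_{s'}g(z)+\nabla_sg(z+s')$ at a point $z\in[-4,-3]$ that avoids the three exceptional sets. This gives $|\varphi(s+s')-\varphi(s)-\varphi(s')|\le3\eta$.

Put $a=\varphi(7)/7$, $\chi(s)=\varphi(s)-as$ and $m=\sup|\chi|<\infty$. For $s\le7/2$, doubling gives $|\chi(s)|\le(m+3\eta)/2$. For $s>7/2$, we have $|\chi(s)|\le|\chi(7-s)|+3\eta$. Hence $m\le9\eta$.

By Fubini's theorem, some $z_0\in[-4,-3]$ satisfies $|g(z_0+s)-g(z_0)-as|\le10\eta$ for all $s\in[0,7]$ outside measure $14\epsilon$. ∎

### B.2 Local calibration

**Proposition B.2.** *For each $y\in\Omega$ there is an open interval $I\ni\lambda_j^\top y$ such that, w.h.p., every compatible model admits $a>0$ and $b$ with*

$$|(u_{ij}-b)/a-z_{ij}|\le Cr\quad\text{for all one-off }i\text{ with }z_{ij}\in I.$$

*Proof.* All LLMs in this proof are one-off LLMs.

**Step 0: geometry and sampling.** Consider any set $T$ of $d+1$ benchmarks whose true loadings span $\mathbb R^d$. These loadings satisfy one relation $c^T$, up to scale. Its support is a circuit $Q$ with $|Q|\ge3$, and every circuit arises in this way.

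Given $l\in T$, choose distinct $l',l''\in Q\setminus\{l\}$. Let $v$ and $v'$ be the dual vectors of $\lambda_l$ in the bases $T\setminus\{l'\}$ and $T\setminus\{l''\}$. Then

$$\lambda_l^\top v=\lambda_l^\top v'=1,\quad\text{and every other loading in }T\text{ is orthogonal to }v\text{ or to }v'.\tag{1}$$

Let $V\ge1$ bound the norms of all these vectors, and put $L=100V$. After translating and dilating the skill space, we may assume that $y=0$ and that $\Omega$ contains the closed ball of radius $4L$.

Set $\delta=\max\{C_0\tau,\log^2n/n\}$, where $3/C_0$ is the least slope of a true link on $[-3L,3L]$. For indices in this interval, compatibility implies

$$z_{ik}\ge z_{i'k}+\delta\ \Longrightarrow\ u_{ik}>u_{i'k}.\tag{2}$$

Let $\zeta=(1-\kappa)/10$ and $P_k(I)=\{z\lambda_k+\xi:z\in I,\ \xi\perp\lambda_k,\ \|\xi\|\le\zeta\}$. If $t\ge1$ and $I\subset[-(1+2\zeta)t,(1+2\zeta)t]$, then

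$$|\lambda_l^\top\theta|\le(\kappa+3\zeta)t=(1-7\zeta)t\qquad\text{for }\theta\in P_k(I),\ l\ne k.\tag{3}$$

Let $\mathbb B$ be the ball of radius $L$. The following events hold w.h.p.

- **(E1)** For every $k$ and every interval $I\subset[-3L,3L]$ with $|I|\ge\delta$, the set $P_k(I)$ contains at least $c_1n|I|$ LLMs.
- **(E2)** Let $G(\theta)=\sum_lg_l(\lambda_l^\top\theta)$, where each $g_l$ is constant on the cells $[m\delta,(m+1)\delta)$. If $G\le0$ at all LLMs in $\mathbb B$, then $\operatorname{vol}(\mathbb B\cap\{G>0\})\le C/\log n$.
- **(E3)** Let $k\ne l$, and let $U,U'\subset[-2,2]$ be unions of $a$ and $a'$ intervals. At most $C_2(n|U||U'|+(a+a')\log n)$ LLMs have $z_{ik}\in U$ and $z_{il}\in U'$.

For (E1), apply Chernoff's bound to each cell of a grid of mesh $\delta/3$.

For (E2), use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension at most $D\le n$ and $n\ge8/\varepsilon$, it says that $n$ i.i.d. points miss some member of probability at least $\varepsilon$ with probability at most $2(2en/D)^D2^{-\varepsilon n/2}$. Our functions, restricted to $\mathbb B$, form a vector space of dimension $O(n/\log^2n)$. This bounds the VC dimension of their positivity sets, and we take $\varepsilon=1/\log n$.

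For (E3), round the endpoints outward to multiples of $1/n$. This adds at most $8(a+a')/n$ to $|U||U'|$ and leaves at most $(4n+1)^{2(a+a')}$ choices. A binomial count $X$ satisfies $\Pr(X\ge t)\le e^{-t}$ for $t\ge e^2\mathbb EX$. Take $t=e^2\mathbb EX+4(a+a')\log n$ and a union bound.

The rest of the proof is deterministic.

**Step 1: the fitted indices cannot degenerate.** For $|z|\le2L$, define

$$f_k(z)=\max\{u_{ik}:-3L\le z_{ik}\le\delta\lfloor z/\delta\rfloor\}.$$

This function is nondecreasing and constant on cells. By (2),

$$f_k(z_{ik}-\delta)<u_{ik}\le f_k(z_{ik}+\delta)\qquad\text{if }|z_{ik}|\le2L-\delta.\tag{4}$$

Fix $T$. The fitted model has at most $d$ skills, so some $\tilde c\ne0$ satisfies $\sum_{l\in T}\tilde c_lu_{il}=0$ for all $i$. Put

$$\omega(t)=\sum_{l\in T}|\tilde c_l|\,(f_l(t)-f_l(-t)).$$

By (E1) and (4), $\omega(1)>0$. Scale $\tilde c$ so that $\omega(1)=1$.

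For $1\le t\le L+1$ and $k\in T$, choose LLMs $i_\pm$ in $P_k(\pm[(1+\zeta)t+\delta,(1+\zeta)t+2\delta])$. By (3), their other indices lie in $[-t+\delta,t-\delta]$. Subtracting their two relations and using (4) gives

$$|\tilde c_k|\big(f_k((1+\zeta)t)-f_k(-(1+\zeta)t)\big)\le\sum_{l\in T\setminus\{k\}}|\tilde c_l|\,(f_l(t)-f_l(-t)).$$

Summing over $k$ yields $\omega((1+\zeta)t)\le d\,\omega(t)$. Iterating, $\omega(L+1)\le C$.

**Step 2: the fitted indices are affine at most points.** Put $g_l=\tilde c_lf_l$ and

$$G(\theta)=\sum_{l\in T}g_l(\lambda_l^\top\theta),\qquad W(\theta)=\sum_{l\in T}|\tilde c_l|\big(f_l(\lambda_l^\top\theta+\delta)-f_l(\lambda_l^\top\theta-\delta)\big).$$

By (4), $|G|\le W$ at every LLM in $\mathbb B$. Monotonicity gives $\int_{\mathbb B}W\le C\delta\,\omega(L+1)\le C\delta$. Applying (E2) to $\pm G-W$, and Markov's inequality to $W$, we obtain

$$\operatorname{vol}(\mathbb B\cap\{|G|>t\delta\})\le C/t+C/\log n\qquad(t>0).\tag{5}$$

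By (1), for $\theta\in P_l([-4,4])$ and $|s|,|s'|\le8$,

$$\nabla_s\nabla_{s'}g_l(\lambda_l^\top\theta)=G(\theta+sv+s'v')-G(\theta+sv)-G(\theta+s'v')+G(\theta).$$

All four points lie in $\mathbb B$. So (5) verifies the hypothesis of Lemma B.1, with $\eta=4t\delta$ and exceptional measure $C/t+C/\log n$.

Fix a small constant $\epsilon$, and choose $t$ large. We require $2J\epsilon C_2\le c_1/8$ for Step 4. From now on, $O(\delta)$ may depend on $\epsilon$. We obtain

$$g_l(z)=a_lz+b_l+O(\delta)\quad\text{on }[-3,3]\text{ outside a set of measure }\epsilon.\tag{6}$$

Call the remaining points *good*.

By (5) and (6), the affine function $\sum_l(a_l\lambda_l^\top\theta+b_l)$ is $O(\delta)$ on at least half of the unit ball. Its coefficients are therefore $O(\delta)$. Thus, for some scalar $\xi$,

$$\sum_{l\in T}b_l=O(\delta),\qquad a_l=\xi c_l^T+O(\delta).$$

Comparing each monotone $g_l$ with its values at good points of $[-3,-2]$ and $[2,3]$ gives

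$$|g_l-b_l|\le3|a_l|+O(\delta)\quad\text{on }[-2,2].\tag{7}$$

Since $\omega(1)=1$, it follows that $|\xi|\ge c$.

**Step 3: the errors obey the true linear relations.** For $l\in Q$ we now have $|a_l|\ge c$. Define

$$\hat u_{il}=(\tilde c_lu_{il}-b_l)/a_l,\qquad\hat f_l=(g_l-b_l)/a_l.$$

By (6), $\hat f_l(z)=z+O(\delta)$ at good points. In particular, this normalization is increasing.

Consider an LLM all of whose indices lie in $[-3/2,3/2]$. By (4) and (7), $|\hat u_{il}|\le4$ for $l\in Q$, and $\tilde c_lu_{il}-b_l=O(\delta)$ for $l\in T\setminus Q$. The fitted relation therefore gives

$$\sum_{l\in Q}c_l^T\hat u_{il}=O(\delta).$$

Different sets $T$ may normalize the same benchmark differently. Two such normalizations are affine functions of each other. They agree within $O(\delta)$ at a common good point in each of $[-3,-2]$ and $[2,3]$, and hence in between. We may thus fix one normalization for each redundant benchmark, and put $e_{il}=\hat u_{il}-z_{il}$.

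Choose $\rho_j<\rho_0<\rho_1<\rho_+$, and take $S,\Gamma,w$ from Lemma A.1(2) with $|\Gamma|w\le\rho_0w$. Every relation among the true loadings is a linear combination of circuit relations. Therefore, whenever all indices of $i$ lie in $[-3/2,3/2]$,

$$|e_{ik}|\le\sum_{l\in S}|\Gamma_{kl}|\,|e_{il}|+O(\delta)\qquad(k\in S).\tag{8}$$

**Step 4: from most points to all points.** Choose $A\ge4$ with $(A-3)\rho_1\ge A\rho_0+1$. Put $h_m=M\delta\rho_1^m$ for a large constant $M$. We consider only levels $m$ with $h_m\le\zeta/2$.

A *cell of level $m$* is a pair $(k,I)$, where $k\in S$ and $I$ is a half-open interval of the grid $h_m\mathbb Z$. It is *bad* if some LLM has $z_{ik}\in I\cap[-1,1]$ and $|e_{ik}|>Ah_mw_k$. Let $N_m$ be the number of bad cells.

Choose one such LLM for each bad cell. The cell's *shadow* is $(k,I+2h_m)$ if the error is positive, and $(k,I-2h_m)$ otherwise. There are between $N_m/2$ and $N_m$ distinct shadows. By (2), every LLM whose $k$-th index lies in a shadow has

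$$|e_{ik}|>(A-3)h_mw_k.\tag{9}$$

Similarly, by (4), $|\hat f_k(z)-z|>M\delta$ throughout a shadow of level zero. For large $M$ these shadows contain no good points. Hence $h_0N_0\le2J\epsilon$, and in particular $N_0<n$.

Now take a shadow $(k,I)$ of level $m+1$ and an LLM in $P_k(I)$. By (3), its other indices lie in $[-1,1]$. If none of them belonged to a bad cell of level $m$, then (8) would give

$$|e_{ik}|\le(A\rho_0+1)h_mw_k\le(A-3)h_{m+1}w_k,$$

contradicting (9). So each such LLM also lies in a bad cell of level $m$ on another benchmark. Counting these LLMs from below by (E1) and from above by (E3),

$$\frac{c_1}2nh_{m+1}N_{m+1}\le C_2\Big(n\,h_{m+1}N_{m+1}\,h_mN_m+J(N_{m+1}+N_m)\log n\Big).$$

Suppose $h_mN_m\le2J\epsilon$. The terms on the right that contain $N_{m+1}$ then add up to at most half of the left side. Taking $M\ge4C_2J/c_1$, we get

$$N_{m+1}\le\frac{N_m}{q\rho_1^{m+1}},\qquad q=\frac{n\delta}{\log n}\ge1.$$

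In particular $h_{m+1}N_{m+1}\le h_mN_m$, so the induction continues.

Thus $N_R=0$ once $R\log q+\frac12R^2\log\rho_1\ge\log n$. This holds for $R=\lceil\phi_{\rho_1}(\log q)/\log\rho_1\rceil$, and then

$$h_R\le C\delta\exp\phi_{\rho_1}(\log q).$$

It remains to compare this with $r$. We have $|\log q-\ell|\le\log\log n+C$ and $|(\log\phi_\rho)'|\le(2\log\rho\log n)^{-1/2}$. Also,

$$\phi_{\rho_+}\ge\sqrt{\log\rho_+/\log\rho_1}\;\phi_{\rho_1}.$$

Hence $\phi_{\rho_1}(\log q)\le(1-c)\phi_{\rho_+}(\ell)$ for large $n$. If $\delta=C_0\tau$, this gives $h_R\le Cr$. Otherwise $\phi_{\rho_+}(\ell)\asymp\sqrt{\log n}$, which absorbs the factor $\log^2n$ in $\delta$ and gives the same bound.

All levels used therefore satisfy $h_m\le\zeta/2$. Since $N_R=0$, we conclude that $|e_{ij}|\le Aw_jh_R\le Cr$ whenever $|z_{ij}|\le1$. ∎

### B.3 Proof of the upper bounds in Theorem 3.2

Let $H\subset\lambda_j^\top\Omega$ be a compact interval, enlarged to contain the reference indices. Cover a slightly larger compact interval by finitely many intervals from Proposition B.2.

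W.h.p., each overlap contains two one-off indices a fixed distance apart. The affine normalizations of overlapping intervals thus agree within $O(r)$ on bounded sets. One normalization $(a,b)$ therefore works on the whole larger interval.

W.h.p., the one-off indices there have gaps $O(r)$. Moreover, as in (2), compatibility preserves the order of any two leaderboard indices there that are at least $Cr$ apart. Bracketing by one-off LLMs gives

$$|(u_{ij}-b)/a-z_{ij}|\le Cr\quad\text{for every leaderboard LLM with }z_{ij}\in H.\tag{10}$$

For $z\in H$, choose one-off LLMs within $O(r)$ of $z$ whose normalized fitted indices lie on either side of $z$. Monotonicity of $\tilde\sigma_j$ and compatibility give

$$|\tilde\sigma_j(az+b)-\sigma_j(z)|\le Cr\qquad(z\in H).\tag{11}$$

Subtract (10) within reference families. Their feature differences span $\mathbb R^p$, so

$$\|\tilde B^\top\tilde\lambda_j/a-B^\top\lambda_j\|\le Cr.$$

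In any model, the target's index equals the index of $(f,x_0)$ plus the slope applied to $x^*-x_0$. Its normalized fitted index is therefore within $C(1+\|x^*-x_0\|)r$ of the true one.

If this quantity is below a small constant, apply (11) on a slightly larger interval. Otherwise the claimed bound is trivial, because scores lie in $[0,1]$. This proves part (b) and the upper bound in part (a). ∎

### B.4 Proof of Theorem 3.4

Enlarge $\mathcal K$ to contain a ball and the reference skills. Pad the fitted model with zero coordinates if it has fewer than $d$ skills. Applying (10) to all benchmarks gives $D$ and $b$ with

$$D^{-1}(\tilde\Lambda\tilde\theta_i-b)=\Lambda\theta_i+O(r)\qquad(\theta_i\in\mathcal K).$$

With $\Lambda^+$ the pseudoinverse, put $A=\Lambda^+D^{-1}\tilde\Lambda$ and $a_0=-\Lambda^+D^{-1}b$. Then $A\tilde\theta_i+a_0=\theta_i+O(r)$.

W.h.p. the ball contains $d+1$ one-off LLMs whose matrix $X$ of differences has bounded inverse. Their fitted differences satisfy $A\tilde X=X+O(r)$. Hence $A$ is invertible, and no padding occurred. Also,

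$$D^{-1}\tilde\Lambda A^{-1}(X+O(r))=\Lambda X+O(r),$$

which gives the bound on the loadings. Differences within reference families give the bound on $B$, and (11) gives the bound on the links. ∎

### B.5 Proof of Corollary 3.3

Let $\sum_{k\in Q}c_k\lambda_k=0$. The inequality $Y_{ik}>Y_{i'k}+\tau$ forces $z_{ik}>z_{i'k}$. So a large multiple of $u_{ik}=|c_k|z_{ik}$ is feasible for $\varsigma=\operatorname{sign}c$.

Any solution satisfies $Y_{ik}\le\tilde\sigma_k(u_{ik})\le Y_{ik}+\tau$. It is thus a $(3\tau/2)$-compatible model for the benchmarks in $Q$, with $|Q|-1$ skills. After projecting the true skills onto the span of these loadings, both assumptions hold and the redundancy index is $|Q|-1$. Apply Theorem 3.2(a), noting that $r_{n,3\tau/2}\le\frac32r_{n,\tau}$. ∎

## C Lower bounds

### C.1 Proof of Theorem 3.2(c)

Since $j$ is not redundant, some $v$ has $\lambda_j^\top v=1$ and is orthogonal to all other loadings. Let $g$ be an increasing homeomorphism of $\mathbb R$ that fixes the $j$-th reference indices and moves $z^*$.

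Replace $\sigma_j$ by $\sigma_j\circ g^{-1}$, and add $(g(z_{ij})-z_{ij})v$ to the intercept of each one-off LLM. All leaderboard scores are unchanged. The forecast becomes $\sigma_j(g^{-1}(z^*))$, which can be any value strictly between the scores of the neighbouring reference LLMs. ∎

### C.2 Proof of the lower bound in Theorem 3.2(a)

Choose $\rho_-<\rho_1<\rho_2<\rho_j$, and define $\epsilon>0$ by $\log\rho_-/\log\rho_1=1-4\epsilon$. Let $\nu>0$ be a small constant, fixed below.

If $\tau\ge n^{-1+\nu}$, then $r_{n,\tau}(\rho_-)\le C\tau$. Replacing $\sigma_j$ by $\sigma_j(\cdot+\tau/K)$ gives a compatible model and changes the forecast by at least $c\tau$. So assume $\tau<n^{-1+\nu}$.

**Step 1: scales.** Put $h_0=r_{n,\tau}(\rho_-)$ and $h_m=h_0\rho_1^{-m}$. Let $R$ be the least integer with $h_R\le\max\{\tau,n^{-3}\}$. Then $1\le R=O(\log n)$. Define

$$\Pi=\prod_{m=0}^R\max\{1,2Jp_*nh_m\},\qquad\ell_0=\log(nh_0).$$

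The positive logarithms of these factors form an arithmetic progression with step $\log\rho_1$. It starts at $\ell_0+O(1)$, and its terms are at least $\ell-O(1)$, where $\ell=\log(1+n\tau)$. Hence

$$\log\Pi\le\frac{\ell_0^2-\ell^2}{2\log\rho_1}+C\ell_0=(1-4\epsilon)\log n+C\ell_0.$$

For large $n$ we have $\ell_0\le2\nu\log n$. Choosing $\nu$ small gives

$$\Pi\le n^{1-3\epsilon},\qquad h_0\le n^{-1+\epsilon},\qquad\Pi h_0\le n^{-2\epsilon}.\tag{12}$$

**Step 2: walks.** Take $w$ and $v_k$ from Lemma A.1(3) with $\rho=\rho_2$. A *walk of length $m\le R$* is a sequence

$$\pi=(k_0,i_1,k_1,\dots,i_m,k_m)$$

of benchmarks with positive weight and one-off LLMs. We require $k_0=j$ and, for $0\le s<m$,

$$k_{s+1}\ne k_s,\qquad i_{s+1}\ne i_s,\qquad|z_{i_{s+1}k_s}-z_{i_sk_s}|<h_s.$$

Here $i_0$ is a dummy symbol with $z_{i_0k_0}=z^*$. Write $i(\pi)=i_m$, $k(\pi)=k_m$ and $z(\pi)=z_{i_mk_m}$. Let $Z$ be the finite set consisting of $z^*$ and all reference indices.

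**Claim 1.** *W.h.p., the following holds for every walk of length $m\ge1$ with distinct LLMs and every benchmark $k\ne k_{m-1}$. The index $z_{i_mk}$ is at distance at least $2h_0$ from $Z$ and from the $k$-th indices of the earlier LLMs of the walk.*

To count violations, integrate out the LLMs from last to first. The last LLM is confined to windows on two different benchmarks, so the bound on pair densities applies. Every earlier LLM is confined to one window. The expected number of violations is thus $O(R^2\Pi h_0)$, which tends to zero by (12).

Claim 1 has two consequences. First, all walks have distinct LLMs, since a first repetition would violate it.

Second, a walk is determined by its set of LLMs and its final benchmark. Indeed, suppose that $\pi$ and $\pi'$ have the same set and agree up to $i_s$. Then $i'_{s+1}=i_t$ for some $t>s$, and $i_t$ is within $h_0$ of $i_s$ on benchmark $k=k'_s$. Claim 1 forces $k=k_{t-1}$. If $t\ge s+2$, then $i_{t-1}$ is within $2h_0$ of $i_s$ on $k\ne k_{t-2}$, which again violates Claim 1. So $t=s+1$ and $k'_s=k_s$, and we continue by induction.

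**Step 3: few walks reach any one location.** Let $D=\lceil2/\epsilon\rceil$.

**Claim 2.** *W.h.p., for all $m\le R$, all $k$ and all $z\in\mathbb R$, at most $(Dm+1)^D$ walks of length $m$ have $k(\pi)=k$ and $|z(\pi)-z|<h_m$.*

Given a set of *old* LLMs, an *ear* is a sequence of distinct new LLMs $i_1,\dots,i_t$, with $1\le t\le R$, together with benchmarks $k_0,\dots,k_t$, such that:

- $z_{i_1k_0}$ is within $h_0$ of $z^*$ or of an old $k_0$-th index;
- $|z_{i_{s+1}k_s}-z_{i_sk_s}|<h_s$ for $1\le s<t$;
- $k_t\ne k_{t-1}$, and $z_{i_tk_t}$ is within $2h_0$ of an old $k_t$-th index.

Condition on the skills of at most $(D+1)R$ old LLMs. The integration used for Claim 1 bounds the expected number of ears by $O(R^3\Pi h_0)\le n^{-\epsilon}$. Hence the expected number of configurations consisting of a walk with distinct LLMs, followed by $D$ successively added ears, is $O(R\Pi n^{-\epsilon D})=o(1)$. Assume there are none.

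Fix $m\ge1$, $k$ and $z$. Let $\mathcal F$ be the family of LLM sets of the walks in Claim 2. Call a sequence of members a *chain* if each contains an LLM outside the union of its predecessors.

In a chain, each maximal run of new LLMs in a later walk is an ear. Its step bounds hold because $h_s$ decreases. Its last LLM attaches either to the next, old LLM of that walk, or within $2h_m$ to the endpoint of the first walk. Every chain therefore has length at most $D$. In particular, $\bigcup\mathcal F$ has at most $Dm$ elements.

For $X\subset\bigcup\mathcal F$, let $U(X)$ be the union of the members disjoint from $X$. Given $F\in\mathcal F$, start with $X=\emptyset$. While $U(X)\ne F$, add to $X$ an element of $U(X)\setminus F$.

The sets $U(X)$ decrease strictly and always contain $F$. Read backward, they yield a chain, so there are at most $D$ steps. Each $F$ thus equals $U(X)$ for some $X$ with $|X|\le D$. This gives $|\mathcal F|\le(Dm+1)^D$. Since the sets determine the walks, Claim 2 follows; the case $m=0$ is trivial.

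**Step 4: the alternative model.** Attach to each walk of length $m$ the tent function

$$\psi_\pi(z)=a(\pi)\Big(1-\frac{|z-z(\pi)|}{h_m}\Big)_+.$$

The walk of length zero has amplitude $c_0h_0$, for a small constant $c_0>0$. Extending $\pi$ by $(i,k)$ gives amplitude

$$a(\pi,i,k)=\psi_\pi(z_{i,k(\pi)})\,\lambda_k^\top v_{k(\pi)}.$$

By Lemma A.1(3), $|a(\pi)|\le c_0h_0\rho_2^{-m}/w_j$. Define

$$e_k=\sum_{|\pi|\le R,\ k(\pi)=k}\psi_\pi,\qquad\xi_i=\sum_{|\pi|<R,\ i(\pi)\ne i}\psi_\pi(z_{i,k(\pi)})\,v_{k(\pi)}.$$

By Claim 2, the Lipschitz constant of $e_k$ is at most

$$\frac{c_0}{w_j}\sum_{m\ge0}(Dm+1)^D(\rho_1/\rho_2)^m,$$

which is at most $1/2$ for small $c_0$. By Claim 1, and since $h_0\to0$, each $e_k$ vanishes at the $k$-th reference indices, and $e_j(z^*)=c_0h_0$.

In $\lambda_k^\top\xi_i$, the terms with $k(\pi)=k$ equal $\psi_\pi(z_{ik})$. The other terms are the amplitudes of the walks ending in $(i,k)$. Consequently,

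$$e_k(z_{ik})-\lambda_k^\top\xi_i=\sum_{|\pi|=R,\ k(\pi)=k,\ i(\pi)\ne i}\psi_\pi(z_{ik}).\tag{13}$$

For $w_k=0$, both sides are zero.

If $\tau\ge n^{-3}$, Claim 2 bounds (13) in absolute value by

$$c_0w_j^{-1}(DR+1)^D(\rho_1/\rho_2)^Rh_R\le\tau/(2K)$$

for small $c_0$. If $\tau<n^{-3}$, then (13) vanishes w.h.p., because no two one-off indices on the same benchmark are within $n^{-3}$.

Now keep $\Lambda$, $B$ and the reference intercepts. Add $\xi_i$ to the intercept of one-off LLM $i$, and use the links

$$\tilde\sigma_k=\sigma_k\circ(\mathrm{id}+e_k)^{-1}.$$

These links are increasing and $2K$-Lipschitz. The reference scores are unchanged, and by (13) every one-off score changes by at most $\tau$. So the new model is $\tau$-compatible.

Its forecast is $\sigma_j(z')$, where $z'=(\mathrm{id}+e_j)^{-1}(z^*)$. Since $e_j(z^*)=c_0h_0$ and $e_j$ is $\frac12$-Lipschitz,

$$\tfrac23c_0h_0\le z^*-z'\le2c_0h_0.$$

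As $\sigma_j'$ is bounded below near $z^*$, we conclude that $\Delta_j(n,\tau)\ge c\,h_0=c\,r_{n,\tau}(\rho_-)$. ∎
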